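\documentclass{article}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A\arabic{alemma}}
\newcommand{\ITT}{\widehat{ITT}}
\newcommand{\one}{\bm{1}}

\begin{document}

\title{Inference of Sample Complier Average Causal Effects under General Computer Assisted Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compliance in experiments is often partial, and assignments are increasingly chosen by an algorithm. We study the sample complier average causal effect when the design is any known distribution of assignments with fixed arm sizes. First, for a non-vanishing fraction of compliers and outcomes of bounded variance, we give a necessary and sufficient condition on the design for estimation at any prescribed rate. A weighted Wald estimator attains every attainable rate. Second, we construct regression adjusted confidence intervals with the same asymptotic length as the usual intervals under complete randomization, whatever balance criterion was used. For bounded residuals they allow acceptance probabilities $\exp(-o(\sqrt n))$, $o(\sqrt n)$ covariates, and a vanishing fraction of compliers. The condition on the acceptance probability is sharp, and no method that ignores the design has the same guarantee.
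\end{abstract}

\section{Introduction}

When some units in an experiment do not take the treatment they are assigned, randomization can still identify the complier average causal effect (CACE; Angrist et al., 1996). If the units are not a random sample from a larger population, the natural target is the sample CACE, the average effect among the compliers who took part.

Zhong, Johansson and Zhang (2023) study this target under complete randomization (CRE) and Mahalanobis distance based rerandomization (ReM; Morgan and Rubin, 2012). Their Theorems 1 and 2 establish consistency of the Wald and regression adjustment estimators, and their Propositions 1--4 give conservative intervals. The number of covariates and the balance threshold are fixed, and the fraction of compliers is bounded away from zero. Weak compliance has since been treated by Aronow et al.\ (2024) under CRE, and by Zhong et al.\ (2024) under CRE and ReM.

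Many computer assisted designs are of neither type (e.g.\ Kallus, 2018; Krieger et al., 2019). Zhong et al.\ (2023) point out that their asymptotic results are tied to ReM, and suggest Bayesian inference for other designs. Under full compliance, finite population limit theory covers criteria based on differences in covariate means (Li et al., 2018; Li and Ding, 2020). It also covers shrinking thresholds, if the acceptance probability dominates a Berry--Esseen error (Wang and Li, 2022), and the best of many draws in Mahalanobis distance (Wang and Li, 2023). For arbitrary criteria, Banerjee et al.\ (2020) bound the loss from rerandomizing, but give no limit distribution.

We remove the restriction on the design from both types of result. Theorem~\ref{t1} replaces the sufficient conditions for consistency by a necessary and sufficient one. It applies to each individual design, to all estimators and to every rate. Theorem~\ref{t2} extends the regression adjusted limit law and intervals to every design that retains enough entropy. The analyst only has to supply weights to the same regression. Theorem~\ref{t3} shows that the entropy condition is sharp and that the design must be used in the analysis.

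Several of our tools come from earlier work. Chen et al.\ (2020) and Brown-Cohen (2021) optimize weighted means for an arbitrary known sampling distribution by semidefinite programming. Theorem~\ref{t1} compares such estimators with all others, using a least favorable Gaussian prior in the tradition of Donoho (1994). Sudijono et al.\ (2026) optimize the design jointly with the estimator, whereas our design is given. Weighting by sequential conditional probabilities goes back to Raj (1956). Bojinov and Shephard (2019) and Li and Zhao (2026) combine it with martingale limit theory in sequential experiments. In our setting these probabilities may equal zero or one, and we control this through a Kullback--Leibler divergence. Berger (1998) uses such a divergence, tending to zero, to prove normality in survey sampling.

Section 2 introduces the estimand and Section 3 the designs. Section 4 presents the estimators and intervals, Section 5 the lower bounds, and Section 6 a discussion. Proofs are in the Appendix.

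\section{Sample Complier Average Causal Effect}

There are $n$ units. Unit $i$ has covariates $\bm x_i\in\mathbb R^K$ and assignment $Z_i\in\{0,1\}$. Under assignment $z$ it receives treatment $W_i(z)\in\{0,1\}$ and has outcome $Y_i(z)$. We observe $W_i^{obs}=W_i(Z_i)$ and $Y_i^{obs}=Y_i(Z_i)$. These quantities are all fixed, apart from their dependence on $\bm Z$.

We assume monotonicity, $W_i(1)\ge W_i(0)$, and the exclusion restriction that $Y_i(1)=Y_i(0)$ whenever $W_i(1)=W_i(0)$. Compliers are the units with $W_i(1)>W_i(0)$. Their number is $n_{co}\ge1$ and their fraction is $p=n_{co}/n$. With a bar denoting an average over all $n$ units, the sample CACE is
\[
\tau=\frac1{n_{co}}\sum_{i:\,W_i(1)>W_i(0)}\{Y_i(1)-Y_i(0)\}=\frac{\bar Y(1)-\bar Y(0)}{\bar W(1)-\bar W(0)}.
\]
The adjusted outcomes $A_i(z)=Y_i(z)-\tau W_i(z)$ satisfy $\bar A(1)=\bar A(0)$.

For an integer $1\le m\le n$, let $\mathcal P_n(m)$ be the set of populations with
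\[
n_{co}\ge m,\qquad |\tau|\le1,\qquad \frac1n\sum_{i}\{Y_i(z)-\bar Y(z)\}^2\le1\quad(z=0,1),
\]
and write $p_*=m/n$. When $\liminf p_*>0$, these are the population assumptions in Theorem 1 of Zhong et al.\ (2023), up to the scale of the outcome. The covariates are arbitrary and need not be related to the outcomes.

\section{General Computer Assisted Designs}

A design is a known distribution $P$ on the assignments with $n_1$ treated units and $n_0=n-n_1$ controls, where $0<n_1<n$. It may depend on any baseline information, including covariates not used in the analysis. Put $\pi=n_1/n$, let $P_0$ denote CRE, and define the \emph{entropy deficit}
\[
D=\sum_{\bm z}P(\bm z)\log\{P(\bm z)/P_0(\bm z)\}\le n\log 2 .
\]
Three examples show how to bound $D$.
\begin{itemize}
\item Rerandomization with any acceptance rule, of acceptance probability $p_a$, has $D=\log(1/p_a)$.
\item Choosing one of $L$ draws from CRE, by any rule, gives $P\le LP_0$ and so $D\le\log L$.
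\item Making at most $L$ swaps to a draw from CRE gives $P\le(n+1)^{2L}P_0$ and so $D\le2L\log(n+1)$.
\end{itemize}

Fix an ordering of the units before assignment, and let
\[
e_i=P(Z_i=1\mid Z_1,\ldots,Z_{i-1}).
\]
These probabilities need not be computed exactly. Take $M\ge(\log n)^2$. Independently for each $i$, draw $M$ independent assignments from $P$ conditional on the observed $Z_1,\ldots,Z_{i-1}$. Denote their $i$th coordinates by $U_{i1},\ldots,U_{iM}$, and put
\[
\widehat e_i=(Z_i+U_{i1}+\cdots+U_{iM})/(M+1).
\]
Pooling the observed value with the simulated ones, as in Monte Carlo tests (Besag and Clifford, 1989), makes $\widehat e_i$ an exact conditional probability. Below, the \emph{scores} $s_i$ are either the $e_i$ or the $\widehat e_i$, and probabilities include any simulation.

\begin{lemma}\label{l1}
(a) There is a filtration $(\mathcal G_i)$ such that $Z_i$ is $\mathcal G_i$-measurable, $s_i$ is $\mathcal G_{i-1}$-measurable, and $Pr(Z_i=1\mid\mathcal G_{i-1})=s_i$.

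(b) For $\delta\in(0,1)$, the set $\mathcal C_\delta=\{i:|s_i-\pi|>\delta\}$ satisfies $E|\mathcal C_\delta|\le C_\delta(1+D)$, where $C_\delta$ depends only on $\delta$.

(c) Under rerandomization, all the $\widehat e_i$ can be computed with at most $nM/p_a$ evaluations of the acceptance rule in expectation.
\end{lemma}

\section{Inference about Sample CACE using Weighted Wald and Regression Adjustment Estimators}

\subsection{The Weighted Wald Estimator}

\subsubsection{Definition of the Weighted Wald Estimator}

Let $\mathcal S$ be the compact convex set of symmetric $n\times n$ matrices with $\Sigma\succeq I$ and $\operatorname{tr}\Sigma\le2n$. For arm $z$, put $S=\{i:Z_i=z\}$ and
\begin{equation}\label{v}
v_z(\Sigma,\bm Z)=\min_{\bm w:\ w_i=0\text{ for }i\notin S}\ n^{-2}(\bm w-\one)^\top\Sigma(\bm w-\one).
\end{equation}
The minimizer is $\bm w_S=\Sigma_{SS}^{-1}(\Sigma\one)_S$. If $\bm\xi\sim N(\bm0,\Sigma)$, then given $\bm\xi_S$ the average $\bar\xi$ is normal with mean $\bm w^\top\bm\xi/n$ and variance $v_z$.

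For a target accuracy $t\in(0,1]$, define the \emph{design index}
\begin{equation}\label{Delta}
\Delta_z(t)=\max_{\Sigma\in\mathcal S}E\,\frac{v_z(\Sigma,\bm Z)}{t^2+v_z(\Sigma,\bm Z)},\qquad
\Delta(t)=\max\{\Delta_0(t),\Delta_1(t)\}.
\end{equation}
It depends only on the design and $t$, and lies in $(0,1)$. The objective is concave in $\Sigma$, because $v_z$ is a minimum of linear functions.

Let $\Sigma_z$ be a maximizer in \eqref{Delta}, and let $\bm w_z$ be the minimizer in \eqref{v} at $\Sigma_z$. For a variable $Q$, define
\[
\ITT{}_Q^{\,w}=\frac{\bm w_1^\top\bm Q^{obs}}{\bm w_1^\top\one}-\frac{\bm w_0^\top\bm Q^{obs}}{\bm w_0^\top\one},\qquad
\widehat\tau^{\,w}_t=\frac{\ITT{}_Y^{\,w}}{\ITT{}_W^{\,w}} .
\]
An estimator is set to zero whenever it is undefined. The weights are those of Bayesian imputation under a Gaussian prior, but the prior is determined by the design.

\subsubsection{Properties of the Weighted Wald Estimator under an Arbitrary Design}

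The index $\Delta$ determines what any estimator can achieve.

\begin{theorem}\label{t1}
Consider any design, any $1\le m\le n$ and any $t\in(0,1]$.

(a) For every $\epsilon\in(0,1]$,
\[
\sup_{\mathcal P_n(m)}Pr\big(|\widehat\tau^{\,w}_t-\tau|>\epsilon t\big)\le\frac{1400\,\Delta(t)}{\epsilon^2p_*^2}.
\]

(b) Every estimator $\widehat\tau$, possibly randomized and possibly using the design and the covariates, satisfies
\[
\sup_{\mathcal P_n(m)}Pr\big(|\widehat\tau-\tau|>t\Delta(t)/13\big)\ge\Delta(t)/5 .
\]

(c) Take any sequence of designs, with indices $\Delta^{(n)}$, and any $t_n\in(0,1]$. Suppose $\liminf p_*>0$. An estimator with error $o_p(t_n)$ uniformly over $\mathcal P_n(m)$ exists if and only if $\Delta^{(n)}(t_n)\to0$. In that case $\widehat\tau^{\,w}_{t_n}$ is such an estimator.
\end{theorem}

Taking $t_n=1$ characterizes the designs that permit uniformly consistent estimation. There is no assumption on assignment probabilities, entropy or dependence.

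To bound the index in familiar cases, let $\Lambda$ be the largest eigenvalue of $E(\bm Z-\pi\one)(\bm Z-\pi\one)^\top$. This is the measure of robustness used by Harshaw et al.\ (2024).

\begin{proposition}\label{p1}
For every design, $\Delta(t)\le2n\Lambda/\{t\min(n_1,n_0)\}^2$ and $\Lambda\le1+2D$.
\end{proposition}

If $\pi$ stays away from $0$ and $1$, it follows that $\widehat\tau_1^{\,w}$ is uniformly consistent whenever $np_*^2/(1+D)\to\infty$. This includes the setting of Zhong et al.\ (2023), where $D=O(1)$.

Theorem~\ref{t1} also covers designs under which the usual Wald estimator is inconsistent. Split the units into two equal halves. A fair coin picks one half, in which a random two thirds are treated, and a random third of the other half is treated. Every unit is treated with probability $1/2$. If all units comply and both potential outcomes equal the indicator of the first half, then $\tau=0$ but the Wald estimator is $\pm1/3$. On the other hand, using in \eqref{v} the inverse of the realized arm fraction within each half shows that $\Delta(t)=O\{1/(nt^2)\}$.

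\subsection{Weighted Regression Adjustment Estimators}

For interval estimation we use the scores of Section 3. Fix $\eta\in(0,1/2]$. Let $\widetilde s_i$ be the point of $[\eta/2,1-\eta/2]$ nearest to $s_i$, and put
\[
\omega_{i1}=Z_i/\widetilde s_i,\qquad\omega_{i0}=(1-Z_i)/(1-\widetilde s_i),\qquad\omega_i=\omega_{i1}+\omega_{i0}.
\]
Let $\bm x_i^*=\bm x_i-\bar{\bm x}$, with nonsingular covariance matrix. The case $K=0$ is allowed. We use the interacted regression of Lin (2013), with weights. For a variable $Q$, let $\ITT_Q$ be the coefficient on $Z_i$ in the least squares regression of $Q_i^{obs}$ on $(1,Z_i,\bm x_i^*,Z_i\bm x_i^*)$ with weights $\omega_i$. Define
\[
\widehat\tau^{adj}=\ITT_Y/\ITT_W .
\]
For $j=0,1,2$, let $\widehat V_j(\beta)$ be the Eicker--Huber--White, HC2 and HC3 variance estimator, respectively, for that coefficient when the response is $Y_i^{obs}-\beta W_i^{obs}$. Formula \eqref{sand} gives them explicitly. With $\nu$ the $1-\alpha/2$ standard normal quantile, our interval is
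\begin{equation}\label{ci}
\widehat\tau^{adj}\pm\nu\,\widehat V_j(\widehat\tau^{adj})^{1/2}\big/|\ITT_W| .
\end{equation}

Let $B_i(z)$ be the residual from the unweighted projection of $A_i(z)$ on $(1,\bm x_i^*)$ over all $n$ units. Let $h$ be the largest leverage in that projection. Put $b_i=\{B_i(1)^2+B_i(0)^2\}^{1/2}$ and
\[
V^+=\frac1{n^2}\sum_i\Big\{\frac{B_i(1)^2}{\pi}+\frac{B_i(0)^2}{1-\pi}\Big\},\qquad
V=V^+-\frac1{n^2}\sum_i\{B_i(1)-B_i(0)\}^2\ \ge0 .
\]
Up to the factor $(n-1)/n$, these are the limit of the variance estimator and the asymptotic variance for regression adjustment in Zhong et al.\ (2023).

For an array $c=(c_1,\ldots,c_n)$ of numbers or vectors, and $d\ge0$, write
\[
\|c\|_2=\Big(\sum_i\|c_i\|^2\Big)^{1/2},\qquad\|c\|_{(d)}=\max_{|S|\le1+d}\ \sum_{i\in S}\|c_i\| .
\]

\begin{condition}\label{c1}
As $n\to\infty$: (i) $\eta\le\pi\le1-\eta$; (ii) $(1+K+D)h\to0$; (iii) $b\ne0$ and $\|b\|_{(D)}/\|b\|_2\to0$.
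\end{condition}

\begin{condition}\label{c2}
As $n\to\infty$, $np^2/\{1+(1+D)^2h\}\to\infty$.
\end{condition}

Under these conditions the limit theory for regression adjustment does not depend on the balance criterion.

\begin{theorem}\label{t2}
Consider any sequence of designs and populations satisfying Condition~\ref{c1}, and let $j\in\{0,1,2\}$.

(a) Under Condition~\ref{c2}, $\ITT_W/p\to1$ and $\widehat V_j(\widehat\tau^{adj})/V^+\to1$ in probability. Along any subsequence on which $V/V^+\to\zeta$,
\[
p\,(\widehat\tau^{adj}-\tau)/\sqrt{V^+}\stackrel{d}{\longrightarrow}N(0,\zeta).
\]
The coverage of \eqref{ci} has limit inferior at least $1-\alpha$, and tends to $1-\alpha$ if $V/V^+\to1$.

(b) Without Condition~\ref{c2}, the same coverage statements hold for the Anderson--Rubin type set $\{\beta:(\ITT_Y-\beta\,\ITT_W)^2\le\nu^2\widehat V_j(\beta)\}$.
\end{theorem}

When $K$ and $D$ are bounded, Condition~\ref{c1} asks only that the arms stay proportional, that $h\to0$, and that no single residual dominates. These requirements follow from Condition 1 of Zhong et al.\ (2023), provided the limiting residual variance is nonzero. Under Condition~\ref{c1}, Condition~\ref{c2} holds whenever $\liminf p>0$. It reduces to $n_{co}/\sqrt n\to\infty$ whenever $(1+D)^2h=O(1)$. For $D=0$, part (ii) of Condition~\ref{c1} is the leverage condition $Kh\to0$ that appears in Lei and Ding (2021).

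To see how restrictive the design may be, suppose that $n^{-1}\sum_ib_i^2$ is bounded away from zero and that $n^{-1}\sum_ib_i^q$ is bounded for some $q>2$. By H\"older's inequality, part (iii) holds if
\begin{equation}\label{rate}
1+D=o\big(n^{(q-2)/(2q-2)}\big).
\end{equation}
For fourth moments this is $D=o(n^{1/3})$. For bounded residuals, corresponding to $q=\infty$, it is $D=o(\sqrt n)$. If also $h=O\{(1+K)/n\}$, part (ii) allows $K=o(\sqrt n)$.

\section{Limits to Inference about Sample CACE}

Call an estimator \emph{design-blind} if it is a non-random function of the covariates and $(\bm Z,\bm W^{obs},\bm Y^{obs})$ that does not depend on $P$. The usual Wald and regression adjustment estimators are design-blind. So are the exact posterior summaries of the Bayesian model of Zhong et al.\ (2023).

Let $\mathcal Q_n(m)\subset\mathcal P_n(m)$ consist of the populations in which $|Y_i(z)|\le1$, all compliers have the same effect, and $n^{-1}\sum_i\{A_i(z)-\bar A(z)\}^2\ge1/4$ for $z=0,1$.

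\begin{theorem}\label{t3}
Let $n\ge100$, $n_1=n_0$ and $1\le m\le n$.

(a) Let $2\le d\le n/2$ and $\bm y\in\mathbb R^n$. There are a rerandomization design with $D\le d$ and two populations of compliers, both with $|Y_i(z)|=|y_i|$, that produce identical observed data and whose values of $\tau$ differ by at least $\|\bm y\|_{(d)}/(2n)$.

(b) For every design and every estimator, some population in $\mathcal Q_n(m)$ has
\[
Pr\Big(|\widehat\tau-\tau|\ge\tfrac1{640}\min\{1,\sqrt n/m\}\Big)\ge1/9 .
\]

(c) Let $3\le d\le n$. For every design-blind estimator there are a rerandomization design with $D\le d$ and a population in $\mathcal Q_n(m)$ such that, with probability one,
\[
|\widehat\tau-\tau|\ge\tfrac1{640}\min\{1,\sqrt{nd}/m\}.
\]
\end{theorem}

Part (a) shows that Condition~\ref{c1}(iii) is sharp. With $K=0$, both populations have $V^+\le4\|\bm y\|_2^2/n^2$. Suppose $\|\bm y\|_{(d)}/\|\bm y\|_2$ does not tend to zero. Any estimator falls on one side of the midpoint of the two effects with probability at least $1/2$. It therefore cannot have the centered limit of Theorem~\ref{t2}(a) in both populations. For example, take $\lceil d\rceil$ entries of $\bm y$ equal to $(n/d)^{1/q}$, and let the others alternate between $1$ and $-1$. This shows that $o$ cannot be replaced by $O$ in \eqref{rate}.

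Part (b) shows that $m/\sqrt n\to\infty$ is necessary for uniform consistency under every design. By Proposition~\ref{p1}, it is also sufficient when $D=O(1)$.

Part (c) shows that the design has to enter the analysis. Let $d\to\infty$ arbitrarily slowly, with $d=o(\sqrt n)$ and $m/\sqrt{nd}\to\infty$. The designs and populations in part (c) then satisfy Conditions~\ref{c1} and~\ref{c2} with $K=0$. So \eqref{ci} is valid and has length $O_p(\sqrt n/m)$. Now apply part (c) to the midpoint of a design-blind interval. With probability one, that interval either misses $\tau$ or has length at least $\sqrt{nd}/(320m)$.

\section{Discussion}

Design-based inference about the sample CACE does not require a Mahalanobis criterion. The index $\Delta$ decides which rates a given design permits. Under a sharp entropy condition, one weighted regression gives intervals of the usual asymptotic length.

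The results have limits. Theorem~\ref{t1} need not give the exact dependence on a vanishing $p_*$ for every design. Its weights require an optimization involving an expectation over the design, for which we claim no fast algorithm. Theorem~\ref{t2} is sharp over all designs with a given deficit, but particular designs, such as matched pairs, permit inference at much larger deficits. Its interval depends on the ordering of the units, which must be fixed in advance. It gains precision only from covariates included in the regression. Finally, the designs in Theorem~\ref{t3} are worst cases, and we have not studied finite sample performance by simulation.

\section*{Appendix}
\subsection*{A. Proofs of Lemmas, Theorems and Propositions}

Let $r_i=(n-i+1)^{-1}(n_1-\sum_{l<i}Z_l)$. This is the treated fraction among units $i,\ldots,n$, and it is the value of $e_i$ under CRE. The chain rule for Kullback--Leibler divergence and Pinsker's inequality give
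\begin{equation}\label{chain}
\sum_iE(e_i-r_i)^2\le D/2 .
\end{equation}

\subsubsection*{Proof of Lemma 1:}

(a) For $s_i=e_i$, use the natural filtration. For $s_i=\widehat e_i$, let $\mathcal H_{i-1}$ be generated by $Z_l,U_{l1},\ldots,U_{lM}$ for $l<i$, and let $\mathcal G_{i-1}$ be generated by $\mathcal H_{i-1}$ and $\widehat e_i$. These $\sigma$-fields increase, because $\widehat e_i$ is $\mathcal H_i$-measurable. Given $\mathcal H_{i-1}$, the variables $Z_i,U_{i1},\ldots,U_{iM}$ are independent Bernoulli$(e_i)$. By exchangeability, the conditional mean of $Z_i$ given also their average is that average.

(b) Let $N$ be the largest $k$ for which the treated fraction among the last $k$ units differs from $\pi$ by more than $\delta/2$. Set $N=0$ if there is no such $k$. At most $N$ indices have $|r_i-\pi|>\delta/2$.

Hoeffding's (1963) inequality for sampling without replacement gives $P_0(N=k)\le2e^{-k\delta^2/2}$ for $k\ge1$. Hence $E_{P_0}e^{\delta^2N/4}\le1+8/\delta^2$. The entropy inequality $E_Pf\le D+\log E_{P_0}e^f$ now yields
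\[
E_PN\le4\delta^{-2}\{D+\log(1+8/\delta^2)\}.
\]
By \eqref{chain}, the expected number of indices with $|e_i-r_i|>\delta/2$ is at most $2D/\delta^2$. This proves (b) for $e_i$.

For $\widehat e_i$, apply that result with $\delta/2$ in place of $\delta$, and use
\[
\sum_iPr(|\widehat e_i-e_i|>\delta/2)\le2ne^{-\delta^2(\log n)^2/2}\le2e^{1/(2\delta^2)} .
\]

(c) Given a prefix $\bm z_{<i}$, assign the remaining treatments uniformly at random until the rule accepts. Let $a(\bm z_{<i})$ be the success probability of one attempt. Then $P(\bm z_{<i})=P_0(\bm z_{<i})a(\bm z_{<i})/p_a$. Thus one conditional draw takes $E\{1/a(\bm Z_{<i})\}\le1/p_a$ attempts in expectation, and there are $nM$ draws. \hfill$\square$

\subsubsection*{Proof of Theorem 1:}

(a) Fix $z$ and write $T_z=v_z(\Sigma_z,\bm Z)/t^2$. The function $v_z$ is smooth on positive definite matrices. Its derivative at $\Sigma_z$ in direction $H$ is $n^{-2}(\bm w_z-\one)^\top H(\bm w_z-\one)$, since $\bm w_z$ is the minimizer in \eqref{v}.

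If $\|\bm y\|_2^2\le n$, then $I+\bm y\bm y^\top\in\mathcal S$. The derivative of the objective in \eqref{Delta} in the direction $I+\bm y\bm y^\top-\Sigma_z$ is therefore nonpositive. Dropping the nonnegative contribution of $I$ gives
\[
E\,\frac{\{(\bm w_z-\one)^\top\bm y\}^2}{n^2t^2(1+T_z)^2}\le E\,\frac{T_z}{(1+T_z)^2}\le\Delta(t).
\]
By homogeneity and Markov's inequality, for every fixed $\bm y$ and $s>0$,
\begin{equation}\label{tail}
Pr\big(T_z\le1,\ |(\bm w_z-\one)^\top\bm y|>ns\big)\le\frac{4\Delta(t)t^2\|\bm y\|_2^2}{ns^2}.
\end{equation}
Also $Pr(T_z>1)\le2\Delta(t)$, by \eqref{Delta}.

Let $\widetilde{\bm W}(z)$ and $\widetilde{\bm A}(z)$ be the centered vectors of $W_i(z)$ and $A_i(z)$. On $\mathcal P_n(m)$ their squared norms are at most $n/4$ and $9n/4$. Apply \eqref{tail} with $(\bm y,s)$ equal to
\[
(\one,\ 1/2),\qquad(\widetilde{\bm W}(z),\ p_*/8),\qquad(\widetilde{\bm A}(z),\ \epsilon tp_*/8).
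\]
All six deviations, three in each arm, are within these bounds outside an event of probability at most $2(2+16+64+576)\Delta(t)/(\epsilon p_*)^2$.

The weighted mean of $Q$ in arm $z$ differs from $\bar Q(z)$ by $(\bm w_z-\one)^\top\widetilde{\bm Q}(z)/\bm w_z^\top\one$. Outside the exceptional event, $\bm w_z^\top\one\ge n/2$. It follows that $\ITT{}_W^{\,w}\ge p_*/2$ and $|\ITT{}_A^{\,w}|\le\epsilon tp_*/2$. The identity $\widehat\tau_t^{\,w}-\tau=\ITT{}_A^{\,w}/\ITT{}_W^{\,w}$ completes the proof of (a).

(b) Write $\Delta=\Delta(t)$, choose $z$ with $\Delta_z(t)=\Delta$, and put $L^2=20/\Delta$. Draw $\bm\xi\sim N(\bm0,\Sigma_z)$ independently of $\bm Z$. Let every unit be a complier, with $Y_i(z)=\xi_i/L$ and $Y_i(1-z)=0$. This population lies in $\mathcal P_n(m)$ whenever $\|\bm\xi\|_2^2\le L^2n$. By Markov's inequality, that fails with probability at most $2/L^2=\Delta/10$.

Given the data, $\tau=\pm\bar\xi/L$ is normal with variance $t^2T_z/L^2$. Since $\Delta\le E\min(T_z,1)$, we have $Pr(T_z\ge\Delta/2)\ge\Delta/2$. On this event the conditional standard deviation is at least $t\Delta/\sqrt{40}$. A normal variable is more than half a standard deviation from any given point with probability at least $0.6$, and $2\sqrt{40}<13$. Hence the joint probability that $|\widehat\tau-\tau|>t\Delta/13$ and the population lies in $\mathcal P_n(m)$ is at least $0.3\Delta-0.1\Delta$. Some fixed population in the class has error probability at least this large.

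(c) If $\Delta^{(n)}(t_n)\to0$, apply (a). Otherwise $\Delta^{(n)}(t_n)\ge\delta>0$ along a subsequence. There, by (b), the worst-case probability of an error above $\delta t_n/13$ is at least $\delta/5$. \hfill$\square$

\subsubsection*{Proof of Proposition 1:}

Using $\bm w=\bm Z/\pi$ in \eqref{v} gives $Ev_1\le\Lambda\operatorname{tr}\Sigma/n_1^2$. Using $\bm w=(\one-\bm Z)/(1-\pi)$ gives the corresponding bound for $v_0$. This proves the first claim.

For a unit vector $\bm c$, put $c_i'=c_i-(n-i)^{-1}\sum_{l>i}c_l$ for $i<n$. The updating formula for a sum of squares gives
\[
\sum_{i<n}\frac{n-i}{n-i+1}\,c_i'^2=\sum_i(c_i-\bar c)^2\le1,
\]
so $\sum_ic_i'^2\le2$. Telescoping the conditional expectations of $\bm c^\top\bm Z$ under CRE gives, for every assignment,
\[
\sum_i(Z_i-\pi)c_i=\sum_{i<n}(Z_i-r_i)c_i'=\sum_{i<n}(Z_i-e_i)c_i'+\sum_{i<n}(e_i-r_i)c_i' .
\]
Under $P$, the first sum on the right is a martingale with second moment at most $1/2$. The second has second moment at most $D$, by Cauchy--Schwarz and \eqref{chain}. Hence $\Lambda\le1+2D$. \hfill$\square$

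\subsubsection*{Two Auxiliary Lemmas}

Here and in the proof of Theorem 2, Condition~\ref{c1} holds and $C$ denotes a constant depending only on $\eta$. Let $\mathcal C=\{i:\widetilde s_i\ne s_i\}$, so that $\mathcal C\subset\mathcal C_{\eta/2}$. Note that $1\le\omega_i\le2/\eta$. Write $N(c)=\|c\|_2+\|c\|_{(D)}$.

\begin{alemma}\label{a1}
For fixed vectors $c_i$ in a Euclidean space of any dimension,
\[
E\sum_{i\in\mathcal C_\delta}\|c_i\|\le(1+2C_\delta)\|c\|_{(D)},\qquad
E\Big\|\sum_i(\omega_{iz}-1)c_i\Big\|\le CN(c).
\]
\end{alemma}

\noindent\emph{Proof.} Put $k=\lfloor1+D\rfloor\ge(1+D)/2$. Split $\mathcal C_\delta$ into at most $1+|\mathcal C_\delta|/k$ sets of size at most $k$. Lemma~\ref{l1}(b) then gives the first bound.

By Lemma~\ref{l1}(a), the terms $I(i\notin\mathcal C)(\omega_{iz}-1)c_i$ are martingale differences. Their sum has second moment at most $C\|c\|_2^2$. The first bound controls the terms with $i\in\mathcal C$. \hfill$\square$

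\medskip
A nonsingular linear change of $\bm x_i^*$ affects none of our statistics. We may therefore assume that $\bm u_i=(1,\bm x_i^{*\top})^\top$ satisfies $n^{-1}\sum_i\bm u_i\bm u_i^\top=I$. Then $\max_i\|\bm u_i\|^2=nh$. Put $\bm\iota=(1,0,\ldots,0)^\top$ and $G_z=n^{-1}\sum_i\omega_{iz}\bm u_i\bm u_i^\top$.

\begin{alemma}\label{a2}
We have $\|G_z-I\|=o_p(1)$ and $\max_i|\bm\iota^\top G_z^{-1}\bm u_i-1|=o_p(1)$. Let $Q_i=\bm\theta^\top\bm u_i+R_i$ be the unweighted projection of a fixed array over all units. Let $\widehat{\bm\theta}$ be the least squares coefficient with weights $\omega_{iz}$. Then
\[
\|\widehat{\bm\theta}-\bm\theta\|=O_p\{\sqrt{h/n}\,N(R)\},\qquad
\bm\iota^\top\widehat{\bm\theta}-\bar Q=\frac1n\sum_i(\omega_{iz}-1)R_i+o_p\{N(R)/n\}.
\]
\end{alemma}

\noindent\emph{Proof.} Since $N(\bm u)\le\sqrt{n(K+1)}+(1+D)\sqrt{nh}$, Condition~\ref{c1}(ii) gives $\kappa:=\sqrt{h/n}\,N(\bm u)\to0$. Define
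\[
\bm\gamma=(G_z-I)\bm\iota=\frac1n\sum_i(\omega_{iz}-1)\bm u_i,\qquad
\bm g=\frac1n\sum_i(\omega_{iz}-1)\bm u_iR_i .
\]
Apply Lemma~\ref{a1} to $\bm u_i\bm u_i^\top$ with the Frobenius norm, to $\bm u_i$, and to $\bm u_iR_i$. This gives
\[
\|G_z-I\|=O_p(\kappa),\qquad\|\bm\gamma\|=O_p(\kappa/\sqrt{nh}),\qquad\|\bm g\|=O_p\{\sqrt{h/n}\,N(R)\}.
\]
In particular, $G_z$ is invertible with probability tending to one. We have $\bm\iota^\top G_z^{-1}=\bm\iota^\top-\bm\gamma^\top G_z^{-1}$, and so $\max_i|\bm\iota^\top G_z^{-1}\bm u_i-1|=O_p(\kappa)$.

Because $\sum_i\bm u_iR_i=\bm0$, we have $\widehat{\bm\theta}-\bm\theta=G_z^{-1}\bm g$. Finally, $\bm\iota^\top\bm\theta=\bar Q$, and
\[
\bm\iota^\top(\widehat{\bm\theta}-\bm\theta)=\bm\iota^\top\bm g-\bm\gamma^\top G_z^{-1}\bm g=\bm\iota^\top\bm g+O_p\{\kappa N(R)/n\}.
\]
\hfill$\square$

\subsubsection*{Proof of Theorem 2:}

The interacted regression is equivalent to a separate regression in each arm, and $\ITT_Q$ is the difference of the two intercepts. By Condition~\ref{c1},
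\[
\|b\|_2^2\le n^2V^+\le\|b\|_2^2/\eta,\qquad N\{B(z)\}=O(\|b\|_2),\qquad\max_ib_i=o(\|b\|_2).
\]
For each $\delta\in(0,1)$ we have $\sum_i|s_i-\pi|b_i^2\le\delta\|b\|_2^2+(\sum_{i\in\mathcal C_\delta}b_i)^2$. Lemma~\ref{a1} and Condition~\ref{c1}(iii) therefore give
\begin{equation}\label{stab}
\sum_i|s_i-\pi|\,b_i^2=o_p(\|b\|_2^2).
\end{equation}

\medskip\noindent\textbf{Step 1: The numerator.}
Apply Lemma~\ref{a2} to $A(1)$ and $A(0)$, whose means agree. By Lemma~\ref{a1}, the units in $\mathcal C$ contribute $o_p(\|b\|_2)$ to the resulting sums. Thus $n\,\ITT_A=\sum_iX_i+o_p(\|b\|_2)$, where $X_i=0$ for $i\in\mathcal C$ and otherwise
\[
X_i=(Z_i-s_i)\Big\{\frac{B_i(1)}{s_i}+\frac{B_i(0)}{1-s_i}\Big\}.
\]
The $X_i$ are martingale differences with $|X_i|\le Cb_i$. Their conditional variances are $I(i\notin\mathcal C)\psi_i(s_i)$, where
\[
\psi_i(s)=\frac{B_i(1)^2}{s}+\frac{B_i(0)^2}{1-s}-\{B_i(1)-B_i(0)\}^2 .
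\]
Each conditional variance differs from $\psi_i(\pi)$ by at most $C|s_i-\pi|b_i^2$. This holds on $\mathcal C$ too, since there $|s_i-\pi|>\eta/2$. As $\sum_i\psi_i(\pi)=n^2V$, equation \eqref{stab} shows that the conditional variances sum to $n^2V+o_p(n^2V^+)$.

We use the following form of the martingale central limit theorem (Hall and Heyde, 1980, Section 3.2). If the increments are bounded by constants tending to zero, and their conditional variances sum to $\zeta+o_p(1)$ for a constant $\zeta$, then the sum converges to $N(0,\zeta)$. Hence, whenever $V/V^+\to\zeta$,
\begin{equation}\label{clt}
\ITT_A/\sqrt{V^+}\stackrel{d}{\longrightarrow}N(0,\zeta).
\end{equation}

\medskip\noindent\textbf{Step 2: The variance estimator at the true effect.}
Let $\widehat\varepsilon_i(\beta)$ be the residual of $Y_i^{obs}-\beta W_i^{obs}$ in the weighted regression. Let $\ell_i=\omega_i\bm u_i^\top G_{Z_i}^{-1}\bm u_i/n$ be the leverage. The variance estimators are
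\begin{equation}\label{sand}
\widehat V_j(\beta)=\frac1{n^2}\sum_i\frac{(\bm\iota^\top G_{Z_i}^{-1}\bm u_i)^2}{(1-\ell_i)^j}\,\omega_i^2\,\widehat\varepsilon_i(\beta)^2 .
\end{equation}
By Lemma~\ref{a2}, $\max_i\ell_i=O_p(h)$, and the fractions in \eqref{sand} tend to one uniformly in $i$. The same lemma gives
\[
\sum_i\{\widehat\varepsilon_i(\tau)-B_i(Z_i)\}^2=O_p(h\|b\|_2^2)=o_p(\|b\|_2^2).
\]
The sum $\sum_i\omega_i^2B_i(Z_i)^2$ differs from its compensator
\[
\sum_i\Big\{\frac{s_iB_i(1)^2}{\widetilde s_i^{\,2}}+\frac{(1-s_i)B_i(0)^2}{(1-\widetilde s_i)^2}\Big\}
\]
by a martingale with variance at most $C\sum_ib_i^4=o(\|b\|_2^4)$. The coefficients in the compensator are Lipschitz in $s_i$, with values $1/\pi$ and $1/(1-\pi)$ at $s_i=\pi$. By \eqref{stab}, the compensator equals $n^2V^++o_p(\|b\|_2^2)$. The triangle inequality for the weighted Euclidean norm now gives $\widehat V_j(\tau)/V^+\to1$ in probability.

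Every subsequence has a further subsequence on which $V/V^+\to\zeta\in[0,1]$. Since $\ITT_A=\ITT_Y-\tau\ITT_W$, part (b) follows from \eqref{clt}.

\medskip\noindent\textbf{Step 3: The denominator.}
Let $R$ be the residual array from projecting $W_i(z)$ on $\bm u_i$. The projection coefficient has norm at most one. Hence $\|R\|_2\le\sqrt n$ and $\max_i|R_i|\le1+\sqrt{nh}\le2\sqrt{nh}$. Lemmas~\ref{a1} and~\ref{a2}, with Condition~\ref{c2}, give
\[
\ITT_W-p=O_p\big[n^{-1/2}\{1+(1+D)\sqrt h\}\big]=o_p(p).
\]
The limit law in (a) follows from \eqref{clt} and $\widehat\tau^{adj}-\tau=\ITT_A/\ITT_W$. In particular, $\widehat\tau^{adj}-\tau=O_p\{\|b\|_2/(np)\}$.

The weighted regression residuals of $W_i^{obs}$ have sum of squares at most $\sum_i\omega_i\le2n/\eta$. Therefore
\[
\sum_i\{\widehat\varepsilon_i(\widehat\tau^{adj})-\widehat\varepsilon_i(\tau)\}^2=O_p\{\|b\|_2^2/(np^2)\}=o_p(\|b\|_2^2).
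\]
With Step 2, this gives $\widehat V_j(\widehat\tau^{adj})/V^+\to1$ in probability. The coverage statements follow by the same subsequence argument. \hfill$\square$

\subsubsection*{Proof of Theorem 3:}

(a) Let $k=\lfloor d/2\rfloor$, and let $S$ contain the $k$ units with largest $|y_i|$. Accept an assignment exactly when all units in $S$ are controls. Since $k\le n/4$,
\[
p_a=\prod_{l=0}^{k-1}\frac{n/2-l}{n-l}\ge3^{-k}\ge e^{-d}.
\]
In both populations set $Y_i(0)=y_i$ for all $i$, and $Y_i(1)=y_i$ for $i\notin S$. On $S$, set $Y_i(1)=|y_i|$ in one population and $Y_i(1)=-|y_i|$ in the other. The observed data coincide, and the effects differ by $2\sum_{i\in S}|y_i|/n$. This is at least $\|\bm y\|_{(d)}/(2n)$, because $\lfloor1+d\rfloor\le4k$.

(b) and (c) We first prove a common claim. For every design, every estimator and every $d\in[1,n]$, some population in $\mathcal Q_n(m)$ satisfies
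\begin{equation}\label{lb}
Pr\Big(|\widehat\tau-\tau|\ge\tfrac1{640}\min\{1,\sqrt{nd}/m\}\Big)\ge e^{-d/40}/8 .
\end{equation}
Put
\[
\rho=\min\big\{1,\,2\max(p_*,\sqrt{d/n})\big\},\qquad\theta_1=\sqrt{d/n}/(40\rho)\le1/40 .
\]
Let $f(y)=30(1/4-y^2)^2$ on $[-1/2,1/2]$, and $f=0$ elsewhere. This density satisfies $f<2$ and $\int f'^2/f=40$.

For $\theta\in\{0,\theta_1\}$, generate the units independently. With probability $\rho$, unit $i$ is a complier and $\varepsilon_i\sim f$. Otherwise $W_i(0)=W_i(1)=0$ and $\varepsilon_i$ is uniform on $[-1,1]$. Set
\[
Y_i(1)=\{3(-1)^i+\varepsilon_i\}/4,\qquad Y_i(0)=Y_i(1)-\theta W_i(1)/4 .
\]
If $n_{co}\ge m$, then $\tau=\theta/4$ and $A_i(z)=Y_i(0)$. This differs from $3(-1)^i/4$ by at most $1/4$, so the population lies in $\mathcal Q_n(m)$. If $\rho=1$, then $n_{co}=n$. Otherwise Chernoff's bound gives
\[
Pr(n_{co}<m)\le e^{-n\rho/8}\le e^{-\sqrt{nd}/4}.
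\]

Given $\bm Z$, the observations are independent, and those in the treated arm have a law free of $\theta$. In the control arm, $W_i^{obs}=0$ and $4Y_i^{obs}-3(-1)^i$ has density
\[
g_\theta(y)=(1-\rho)/2+\rho f(y+\theta)\ \ge\ f(y+\theta)/4\qquad\text{on }[-1,1].
\]
Thus $\int(\partial_\theta\sqrt{g_\theta})^2\le40\rho^2$ for $\theta\in[0,\theta_1]$, and
\[
\int(\sqrt{g_{\theta_1}}-\sqrt{g_0})^2\le40\rho^2\theta_1^2=d/(40n).
\]
The Hellinger affinity between the two laws of the data is therefore at least $\{1-d/(80n)\}^{n/2}\ge e^{-d/80}$.

By Le Cam's inequality, the two error probabilities of any test sum to at least half the squared affinity. So, for one value of $\theta$, the event $|\widehat\tau-\theta/4|\ge\theta_1/8$ has probability at least $e^{-d/40}/4$. Since $n\ge100$ and $1\le d\le n$, we have $e^{-\sqrt{nd}/4}\le e^{-d/40}/8$. Also $\theta_1/8\ge\min\{1,\sqrt{nd}/m\}/640$. Discarding the event $n_{co}<m$ and fixing a population proves \eqref{lb}.

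Part (b) is the case $d=1$. For part (c), apply \eqref{lb} under CRE, and note that $e^{-d/40}/8\ge e^{-d}$ for $d\ge3$. For the population obtained, take as acceptance set the assignments at which the error is at least the stated bound. This design has $D\le d$. The estimator is unchanged because it is design-blind, so its error is at least the bound at every accepted assignment. \hfill$\square$

\end{document}
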